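# Nearly Tight Communication and Memory Bounds for Empirical Natural Gradient Directions in a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the communication and memory costs of the sketchy empirical natural gradient method (SENG) can be reduced. Consider $\varrho$ arbitrary per-sample gradients in $\mathbb R^n$ whose Fisher matrix has norm at most $\kappa$ times the damping. The task is to find a direction that attains half of the optimal decrease of the quadratic model, using $T$ all-reduce rounds or $T$ passes over the samples. For fixed $T$ and sufficiently large $\varrho$, $n/\varrho$ and $\kappa$, we show that the worst-case number of bits required is

$$n+\varrho^2\min\left\{(n/\varrho)^{1/\lceil T/2\rceil},\ \kappa^{1/\lfloor T/2\rfloor}\right\}$$

up to a factor $O(\log(n\kappa))$, where the term in $\kappa$ is omitted for $T=1$. The lower bound holds for all randomized algorithms. The upper bound adds to SENG a correction that removes $\kappa$ from the sketch size. When $\kappa$ lies between $n$ and a fixed power of $n$, two rounds cost about as much as sending every per-sample gradient. Three rounds handle batches of size $n^{1/3}$ at about the cost of one gradient, and this exponent is sharp.

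## 1 Introduction

Natural gradient methods precondition the gradient with a Fisher matrix, and their use in deep learning depends on doing so cheaply. For a layer with $n$ parameters and a batch of $\varrho\ll n$ samples, the empirical Fisher matrix is $UU^\top$, where the columns of $U\in\mathbb R^{n\times\varrho}$ are scaled per-sample gradients. Given a gradient $g$ and a damping $\lambda>0$, the direction is

$$d^*=-(\lambda I+UU^\top)^{-1}g=\frac1\lambda(-g+Ub^*),\qquad b^*=(\lambda I+U^\top U)^{-1}U^\top g.\tag{1}$$

The SENG method of Yang et al. (2020) computes $b^*$ approximately from a sketch $\Omega U$. This saves arithmetic, but two costs remain. On one machine, the explicit variant stores all $\varrho n$ entries of $U$. On several workers, the blocks of $U^\top U$ that couple different workers are expensive to form. Distributed SENG discards them and spends one extra all-reduce of the size of a gradient. We ask what any algorithm can achieve with limited memory or communication.

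The closest upper bounds come from iterative sketching for ridge regression (Zhang et al., 2013; Chowdhury et al., 2018; Kacham & Woodruff, 2022). Applied to (1), $k$ iterations reach constant accuracy with a sketch of about $\varrho\kappa^{1/k}$ rows, where $\kappa=\|U\|^2/\lambda$. Kacham and Woodruff prove that $\varrho\kappa$ rows are needed for one iteration of this scheme with a class of oblivious sketches. Their bound does not cover further iterations or other algorithms.

Round lower bounds in distributed optimization often restrict the vectors that a worker can form (Arjevani & Shamir, 2015; Chen et al., 2017). Without this restriction, Arjevani and Shamir obtain a quadratic bound for one round. Dagan et al. (2019) prove that one pass needs $\Omega(n^2)$ bits to find an approximate null vector when $\varrho$ is close to $n$. Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of overdetermined regression. Our task is harder than the overdetermined problem defining $b^*$. One sketch with $O(\varrho^2)$ entries solves that problem within a constant factor, but the resulting direction can be poor in the Fisher norm.

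In this paper, we give upper and lower bounds that agree up to a logarithm for each fixed number of rounds, provided the parameters are not too small (Assumption 2). A correction in the sketched coordinates improves iterative sketching from the third round on. The lower bound shows that no other algorithm improves the resulting exponents. In particular, the SENG formula with a Gaussian sketch is nearly optimal for two rounds when $\kappa\le n/\varrho$.

The proof follows the round-by-round pattern of pointer chasing (Nisan & Wigderson, 1993). Langberg et al. (2019) used an entropy argument for chains of matrix-vector products over $\mathbb F_2$, and we prove a Gaussian counterpart. We also hide the instance in a random subspace, a device familiar from oracle lower bounds (Woodworth & Srebro, 2016). Here it forces even a crude direction to reveal very small components of $d^*$.

## 2 The Empirical Natural Gradient Direction

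Let $2\le\varrho\le n$ and $\kappa\ge1$. An input is *admissible* if $g\ne0$ and $\|U\|^2\le\kappa\lambda$. Unmarked norms are Euclidean or spectral, and $\|x\|_A^2=x^\top Ax$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Put $H=\lambda I+UU^\top$ and $F(d)=g^\top d+\frac12d^\top Hd$. We measure a direction by the fraction of the optimal decrease that it attains with the best step size:

$$\gamma(d)=\frac{\min_\alpha F(\alpha d)}{F(d^*)}=\frac{(g^\top d)^2}{(d^\top Hd)(g^\top H^{-1}g)},\qquad\gamma(0)=0.$$

This is the squared cosine of the angle between $d$ and $d^*$ in the inner product given by $H$. We call $d$ *$\epsilon$-accurate* if $\gamma(d)\ge1/(1+\epsilon^2)$. Equivalently, some multiple of $d$ satisfies

$$\alpha d=d^*+e,\qquad g^\top e=0,\qquad\|e\|_H\le\epsilon\|d^*\|_H.\tag{2}$$

For $\epsilon\le1$, it suffices that $\|d-d^*\|_H\le\frac\epsilon2\|d^*\|_H$.

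We use two models. In both, $g$, the scalar parameters and shared randomness are available for free, and local computation may be any measurable map.

**Distributed model.** The columns of $U$ are divided evenly among $M\ge2$ workers. In each of $T$ rounds, every worker submits an array of fixed-width integers, and all workers receive the modular sum. The arrays may depend on the worker's columns and on earlier sums. Their sizes are prescribed, and the *cost* is the total number of bits in the $T$ sums. Worker 1 outputs $d$ and may use its own columns to do so. An all-gather is the special case in which workers fill disjoint entries.

**Streaming model.** One machine reads the columns in order $T$ times, for example by repeating back-propagation. The *cost* is the number of bits kept between consecutive columns. The output is a function of the final state. We also call a pass a round.

An algorithm is $\epsilon$-accurate if its output is $\epsilon$-accurate with probability at least $2/3$ on every admissible input. Our bounds involve

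$$\Lambda_T=\min\left\{\frac n\varrho,\ \left(\frac\kappa{\epsilon^2}\right)^{1/\lfloor T/2\rfloor},\ \left(\frac n{\varrho\epsilon^2}\right)^{1/\lceil T/2\rceil}\right\},\tag{3}$$

where the middle term is omitted for $T=1$.

## 3 The Multi-Round SENG Methods

By rescaling, we assume $\lambda=1$ and $\|g\|=1$. Let $\Omega\in\mathbb R^{q\times n}$ be a shared sketching matrix, and put

$$\Xi=\Omega U,\qquad K=I+U^\top U,\qquad\hat K=I+\Xi^\top\Xi.$$

### 3.1 Refinement of the Coefficients

The SENG direction is $d_1=-g+Ub_1$ with $b_1=\hat K^{-1}\Xi^\top\Omega g$. It takes one round to form $\Xi$ and another to form $Ub_1$. As in iterative sketching, the coefficients can be refined with the preconditioner $\hat K$. Each refinement takes two more rounds and multiplies the error by about $\sqrt{\varrho/q}$. Passing from the coefficients to the norm $\|\cdot\|_H$ then loses a factor $\sqrt\kappa$.

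### 3.2 Correction in the Sketched Coordinates

Suppose that the next coefficient update $w$ has been computed. Adding $Uw$ to the direction would take another round. We add $\Omega^\top\Xi w$ instead, which every worker already knows. For a row sampling sketch, this changes only the sampled coordinates. Like a randomized subspace Newton step (Gower et al., 2019), it moves within the range of $\Omega^\top$.

The identity $U^\top\Omega^\top\Xi=\hat K-I$ shows that this step has exactly the effect predicted by the sketched Gram matrix. As a result, the loss $\sqrt\kappa$ is replaced by $\|\Omega\|\approx\sqrt{n/q}$.

**Algorithm 1: Multi-round SENG**

1. Round 1: gather $\Xi$ and set $b_1=\hat K^{-1}\Xi^\top\Omega g$.
2. Round $2j$: form $Ub_j$ and set $d_j=-g+Ub_j$.
3. Round $2j+1$: gather $U^\top d_j$, then set $w_j=-\hat K^{-1}(U^\top d_j+b_j)$ and $b_{j+1}=b_j+w_j$.
4. If stopped after round $2k$, output $d_k$. If stopped after round $2k+1$, output $\hat d_k=d_k+\Omega^\top\Xi w_k$.

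### 3.3 Communication Cost and Memory Consumption

Every round computes a sum over the columns of $U$, so the algorithm runs in both models.

**Theorem 1.** *Let $T\ge1$ and $0<\epsilon\le1$. In both models there is an $\epsilon$-accurate algorithm with at most $T$ rounds and cost at most*

$$CT^2\,(n+\varrho^2\Lambda_T)\log(2n\kappa/\epsilon).$$

The proof is given in Appendix A. Table 1 lists the first cases.

*Table 1: Cost for $\epsilon=1$, up to a logarithmic factor.*

| Rounds | Bits |
|---|---|
| 1 | $\varrho n$ |
| 2 | $n+\min\{\varrho n,\ \varrho^2\kappa\}$ |
| 3 | $n+\min\{\varrho^{3/2}n^{1/2},\ \varrho^2\kappa\}$ |
| 4 | $n+\min\{\varrho^{3/2}n^{1/2},\ \varrho^2\kappa^{1/2}\}$ |
| 5 | $n+\min\{\varrho^{5/3}n^{1/3},\ \varrho^2\kappa^{1/2}\}$ |

## 4 Lower Bound Analysis

We first show that these costs cannot be improved. We then discuss batch sizes, distributed SENG and the reuse of curvature information.

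### 4.1 Lower Bound for Arbitrary Algorithms

Let $C_0$ be a sufficiently large absolute constant.

**Assumption 2.** *The parameters satisfy $\varrho\ge C_0T^3$, $\Lambda_T\ge C_0T^6$ and $\kappa\ge C_0\epsilon^2$.*

For fixed $T$ and $\epsilon$, this only requires $\varrho$, $n/\varrho$ and $\kappa$ to exceed a constant.

**Theorem 3.** *Let $T\ge1$ and $\epsilon>0$, and suppose that Assumption 2 holds. In either model, every $\epsilon$-accurate algorithm with $T$ rounds has cost at least*

$$cT^{-8}\varrho^2\Lambda_T.$$

*If $\epsilon\le1$, its cost is also at least $cn$.*

The proof is given in Appendix B. We build an instance in a smaller dimension such that one block of $d^*$ is nearly parallel to a product $G_T\cdots G_1x_0$ of random factors. This product cannot be found in $T$ rounds with short messages.

The block is tiny, so an approximate solver could ordinarily ignore it. We therefore embed the instance in $\mathbb R^n$ by a random isometry that the solver does not know. The part of the error in the span of $g$ and $U$ is small because the Fisher norm penalizes it. The remaining part is spread over about $n$ dimensions, so little of it falls on the block. These two contributions give the last two terms of (3).

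### 4.2 Batch Size and Distributed SENG

**Corollary 4.** *Fix $T$ and $0<\beta<1$, and let $j=\lceil T/2\rceil$. Suppose that $\epsilon=1$, $\varrho=n^{\beta+o(1)}$ and $n\le\kappa\le n^{O(1)}$. Then cost $n^{1+o(1)}$ is attainable in $T$ rounds if and only if*

$$\beta\le\frac{j-1}{2j-1}.$$

*Proof.* Here $\Lambda_T=(n/\varrho)^{1/j}$. By Theorems 1 and 3, the condition is $2\beta+(1-\beta)/j\le1$. ∎

**Corollary 5.** *Let $\varrho\ge C_0$. Suppose that a one-round algorithm of cost $W$ achieves $\gamma(d)\ge\gamma_0>0$ with probability at least $2/3$ on every admissible input. Then*

$$\gamma_0\le C\left(\frac1\kappa+\frac\varrho n+\frac W{\varrho n}\right).$$

*Proof.* Take $\epsilon^2=1/\gamma_0$, so that $\Lambda_1=\gamma_0n/\varrho$. If Assumption 2 fails, then $\gamma_0\le C_0\max\{1/\kappa,\varrho/n\}$. Otherwise Theorem 3 gives $W\ge c\gamma_0\varrho n$. ∎

The plain gradient has $\gamma(-g)\ge1/(1+\kappa)$. Consider an algorithm that, like distributed SENG, uses one extra all-reduce of $n$ words with $\ell$ bits each. If $\kappa\le\min\{\varrho/\ell,\,n/\varrho\}$, its worst-case guarantee is within a constant factor of that of the plain gradient, whatever the all-reduce contains.

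### 4.3 Reuse of the Curvature Matrix

SENG keeps $U$ for many iterations, so workers can communicate before $g$ is known. Such a setup phase is worth only one round.

**Theorem 6.** *Let $T\ge2$. In the distributed model, replace the first round by any prescribed number of rounds during which $g$ is unknown, and include these rounds in the cost. Then Theorems 1 and 3 remain valid.*

The proof is given in Appendix C. We add two remarks on the class of inputs.

**Equal sample sets.** Taking $g$ and $U$ from the same batch does not remove the difficulty in Theorem 3. For $\lambda=\|g\|=1$, replace $U$ by $[U/\sqrt2,\,-U/\sqrt2,\,g]$. These $2\varrho+1$ columns sum to $g$, and $H$ becomes $H+gg^\top$. By the Sherman–Morrison formula, $1/\gamma(d)-1$ is divided by $1+g^\top H^{-1}g\le2$. An $\epsilon$-accurate direction for the new input is therefore $\sqrt2\epsilon$-accurate for the old one.

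**Factored gradients.** Suppose that the per-sample gradients must be $n_G\times n_A$ matrices of rank at most $r_0\le\min\{n_G,n_A\}$. Placing the instance in $r_0$ rows or columns gives Theorem 3 with $n$ replaced by $r_0\max\{n_G,n_A\}$. We do not claim that this is tight when $r_0$ is small.

## 5 Conclusion

In this paper, we characterized the cost of one empirical natural gradient direction for a fixed number of rounds or passes, up to a logarithm and under Assumption 2. Each even round improves the dependence on $\kappa$. Each odd round after the first improves the dependence on $n/\varrho$, through a correction in the sketched coordinates. The results are worst-case statements about a single direction and do not describe the progress of a whole training run. The sharp dependence on a growing $T$ and the case of low-rank per-sample gradients remain open.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
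- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Chen, Z., Luo, L., and Zhang, Z. Communication lower bounds for distributed convex optimization: Partition data on features. *AAAI*, 2017.
- Chowdhury, A., Yang, J., and Drineas, P. An iterative, sketching-based framework for ridge regression. *ICML*, 2018.
- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.
- Gower, R., Kovalev, D., Lieder, F., and Richtárik, P. RSN: Randomized subspace Newton. *NeurIPS*, 2019.
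- Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 2011.
- Kacham, P. and Woodruff, D. Sketching algorithms and lower bounds for ridge regression. *ICML*, 2022.
- Langberg, M., Li, S., Mani Jayaraman, S. V., and Rudra, A. Topology dependent bounds for FAQs. *PODS*, 2019.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- Yang, M., Xu, D., Wen, Z., Chen, M., and Xu, P. Sketchy empirical natural gradient methods for deep learning. arXiv:2006.05924, 2020.
- Zhang, L., Mahdavi, M., Jin, R., Yang, T., and Zhu, S. Recovering the optimal solution by dual random projection. *COLT*, 2013.

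## Appendix

We use four standard facts. Logarithms are natural, and a Gaussian matrix has independent $N(0,1)$ entries.

- **F.1** (Davidson & Szarek, 2001). For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- **F.2** (Halko et al., 2011, Proposition 10.1). If $G$ is Gaussian with $m$ rows and $X$ is fixed, then $\mathbb E\|GX\|\le\sqrt m\|X\|+\|X\|_F$ and $\mathbb E\|GX\|_F^2=m\|X\|_F^2$.
- **F.3** (Ball, 1997). If $x$ is uniform on the unit sphere of $\mathbb R^m$ and $\|y\|\le1$, then $\mathbb P(|x^\top y|\ge t)\le2e^{-mt^2/2}$.
- **F.4** (Donsker–Varadhan inequality). For probability measures $P,Q$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

## A Proof of Theorem 1

We first estimate the error in exact arithmetic.

**Lemma 7.** *Suppose that $|x^\top(\Omega^\top\Omega-I)y|\le\eta\|x\|\|y\|$ for all $x,y$ in the span of $g$ and the columns of $U$, where $\eta\le1/2$. Then, for $k\ge1$,*

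$$\|d_k-d^*\|_H\le\sqrt\kappa\,(2\eta)^k\|d^*\|_H,\qquad\|\hat d_k-d^*\|_H\le2(1+\|\Omega\|)(2\eta)^k\|d^*\|_H.$$

*Proof.* Put $\delta_j=b^*-b_j$ and $E=K^{-1/2}(\hat K-K)K^{-1/2}$. Since $\|UK^{-1/2}\|\le1$, we have $\|E\|\le\eta$. From (1), $U^\top d^*=-b^*$, and hence

$$\hat K\delta_1=U^\top(\Omega^\top\Omega-I)d^*.$$

This gives $\|\delta_1\|_K\le\frac\eta{1-\eta}\|d^*\|$. Next, $\hat Kw_j=K\delta_j$, so

$$K^{1/2}\delta_{j+1}=\big(I-(I+E)^{-1}\big)K^{1/2}\delta_j.$$

Thus $\|\delta_{j+1}\|_K\le2\eta\|\delta_j\|_K$ and $\|\delta_k\|_K\le(2\eta)^k\|d^*\|_H$. The first claim follows from $d_k-d^*=-U\delta_k$ and $U^\top HU=U^\top UK\preceq\kappa K$.

For the second claim, let $e=\hat d_k-d^*=-U\delta_k+\Omega^\top\Xi w_k$. Then

$$U^\top e=-(K-I)\delta_k+(\hat K-I)w_k=\delta_k-w_k=\delta_{k+1}.$$

Moreover, $\|\Xi w_k\|^2\le w_k^\top\hat Kw_k=\delta_k^\top K\hat K^{-1}K\delta_k\le2\|\delta_k\|_K^2$. Therefore

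$$\|e\|_H\le\|e\|+\|U^\top e\|\le(2+\sqrt2\|\Omega\|)\|\delta_k\|_K.\qquad∎$$

We now prove Theorem 1. Take $q=\lceil C_1\varrho\Lambda_T\rceil$ for a large constant $C_1$. If $q>n$, gather $U$ itself in one round and use (1). This covers $T=1$ and all other cases with $\Lambda_T=n/\varrho$.

Otherwise let $\sqrt q\,\Omega$ be Gaussian. By F.1, with probability at least $0.9$, Lemma 7 applies with $\eta^2\le C\varrho/q$, and $\|\Omega\|^2\le Cn/q$. There are two cases.

- If $\Lambda_T$ is the middle term of (3), stop after round $2k$ with $k=\lfloor T/2\rfloor$. The squared relative error is at most $\kappa(C\varrho/q)^k\le\epsilon^2(C/C_1)^k$.
- If it is the last term, then $j=\lceil T/2\rceil\ge2$. Stop after round $2j-1$. The squared relative error is at most $(n/\varrho)(C\varrho/q)^j\le\epsilon^2(C/C_1)^j$.

For large $C_1$, the relative error is at most $\epsilon/4$.

At most $q\varrho+Tn$ numbers are communicated or stored. Round each column's contribution to each number to a multiple of $2^{-p}$. On the event above, all quantities in the exact run have norm at most $(2n\kappa)^C$. Each round uses a bounded number of matrix sums, products and inversions, and every inverted matrix has the form $I+X^\top X\succeq I$.

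A round therefore amplifies a perturbation of norm at most one by at most $(2n\kappa)^C$. By induction, rounding changes the output by at most $2^{-p}(2n\kappa)^{CT}$ in the norm $\|\cdot\|_H$, provided this is below one. Since $\|d^*\|_H\ge(1+\kappa)^{-1/2}$, words of $CT\log(2n\kappa/\epsilon)$ bits avoid overflow and keep the total relative error below $\epsilon/2$. ∎

## B Proof of Theorem 3

We first prove a lower bound for chains of Gaussian matrices. We then construct an input whose accurate directions reveal the end of such a chain.

### B.1 Chains of Gaussian Matrices

Write $\mathcal I$ for mutual information and $h$ for differential entropy. The next lemma says that if little is known about $G$ and $x$, then little is known about $Gx$, even after $x$ is revealed.

**Lemma 8.** *Let $G$ be an $m'\times m$ Gaussian matrix and let $x$ be uniform on the unit sphere of $\mathbb R^m$. Suppose that they are conditionally independent given $Z$, and that $\mathcal I(G;Z)$ and $\mathcal I(x;Z)$ are finite. For a positive even integer $p\le m/4$, put $\theta=p/m$ and $\nu=\mathcal I(G;Z)/(pm')$. Then*

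$$\frac12\log(2\pi e)-\frac{h(Gx\mid x,Z)}{m'}\le\nu+\sqrt\nu+\frac{\mathcal I(x;Z)/m+\frac\theta2\log\frac1\theta}{1-2\theta}.$$

*Proof.* Given $Z$, draw $p$ independent copies of $x$, independently of $G$, and use them as the columns of $X$. Their conditional law has a density on the sphere, so $X$ has full column rank almost surely. Let $X=QR$ be its thin QR factorization with $R_{ii}>0$. Subadditivity of entropy and a change of variables give

$$p\,h(Gx\mid x,Z)\ge h(GX\mid X,Z)=h(GQ\mid X,Z)+m'\sum_{i=1}^p\mathbb E\log R_{ii}.\tag{4}$$

Put $J=\mathcal I(G;Z)$ and $N=pm'$. Given $(X,Z)$, the law of $G$ is its law given $Z$. Multiplication by a fixed $Q$ maps the Gaussian law to the Gaussian law. Hence the conditional law of $GQ$ has expected divergence at most $J$ from the Gaussian law. By F.4, for $t>0$,

$$-t\,\mathbb E\|GQ\|_F^2\le J-\tfrac N2\log(1+2t)\le J-Nt+Nt^2.$$

Optimizing over $t$ gives $\mathbb E\|GQ\|_F^2\ge N-2\sqrt{NJ}$. Writing out the divergence, we obtain

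$$h(GQ\mid X,Z)\ge\tfrac N2\log(2\pi)+\tfrac12\mathbb E\|GQ\|_F^2-J\ge\tfrac N2\log(2\pi e)-\sqrt{NJ}-J.\tag{5}$$

The entry $R_{ii}$ is the distance from the $i$-th column to the span of the earlier columns. Enlarge that span to a subspace $L$ of dimension $p$, which can only decrease the distance. For a uniform unit vector $u$ and fixed $L$, the variable $\mathrm{dist}(u,L)^2$ has the law $\mathrm{Beta}(\frac{m-p}2,\frac p2)$. Since $p$ is even,

$$\mathbb E\,\mathrm{dist}(u,L)^{-(m-2p)}=\frac{\Gamma(p/2)}{\Gamma(p)}\cdot\frac{\Gamma(m/2)}{\Gamma((m-p)/2)}\le(p/2)^{-p/2}(m/2)^{p/2}.$$

Apply F.4 conditionally on $Z$ and the earlier columns, and average. This yields

$$(m-2p)\,\mathbb E\log\frac1{R_{ii}}\le\mathcal I(x;Z)+\frac p2\log\frac mp.\tag{6}$$

Substitute (5) and (6) into (4) and divide by $N$. ∎

Let $s\ge r$. Put $m_j=r$ for even $j$ and $m_j=s$ for odd $j$. Let $x_0$ be a uniform unit vector in $\mathbb R^r$, and let $G_j\in\mathbb R^{m_j\times m_{j-1}}$ be Gaussian, all independent. Define

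$$x_j=G_jx_{j-1}/\|G_jx_{j-1}\|.$$

In the *chain game*, the inputs $G_0:=x_0,G_1,\dots,G_T$ are divided among several parties. The holder of $G_j$ is denoted by $P_j$, and $P_j\ne P_{j+1}$. In each of $T$ rounds, every party writes one message of prescribed length on a public board. The order of writing is prescribed, and in round $j+1$ the party $P_{j+1}$ writes before $P_j$. Finally, a party other than $P_T$ outputs a unit vector $\hat x$. Shared randomness is allowed.

**Lemma 9.** *If $r\ge CT^2$ and at most $c\,rs/T^4$ bits are written, then $\mathbb P(|\hat x^\top x_T|\ge\sqrt3/2)\le1/2$.*

*Proof.* Fix the shared randomness. Put $\theta_0=(100T)^{-2}$. We may assume that $r\ge4/\theta_0$ and that the number of bits is $W'\le\theta_0^2rs/2$.

For $j<T$, let $Z_j$ consist of $x_0,\dots,x_{j-1}$ and all messages preceding the turn of $P_j$ in round $j+1$. Let $Z_T$ consist of $x_0,\dots,x_{T-1}$ and all messages. Put $\delta_j=\mathcal I(x_j;Z_j)/m_j$. No message in $Z_0$ comes from $P_0$, so $\delta_0=0$.

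The inputs of different parties are conditionally independent given $Z_j$. Indeed, conditioning on $x_0,\dots,x_{j-1}$ constrains each $G_i$ with $i<j$ separately and leaves the others unchanged. Conditioning further on the messages restricts the inputs to a product set. In particular, $G_{j+1}$ and $x_j$ are conditionally independent given $Z_j$. Also, $G_{j+1}$ is independent of $x_0,\dots,x_{j-1}$, so $\mathcal I(G_{j+1};Z_j)\le W'$.

By the order of writing, $Z_{j+1}$ is obtained from $Z_j$ by adding $x_j$ and messages from parties other than $P_{j+1}$. These additions do not change the conditional law of $G_{j+1}$. Since $G_{j+1}x_j$ is unconditionally a standard Gaussian vector,

$$m_{j+1}\delta_{j+1}\le\mathcal I(G_{j+1}x_j;Z_{j+1})=\frac{m_{j+1}}2\log(2\pi e)-h(G_{j+1}x_j\mid x_j,Z_j).$$

Apply Lemma 8 with an even $p\in[\theta_0m_j/2,\ \theta_0m_j]$. Then $\nu\le\theta_0$, because $m_jm_{j+1}=rs$. Using $\theta\log(1/\theta)\le\sqrt\theta$, we get

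$$\delta_{j+1}\le\frac{\delta_j+3\sqrt{\theta_0}}{1-2\theta_0}.$$

Hence $\delta_T\le3T\sqrt{\theta_0}(1-2\theta_0)^{-T}<1/16$.

The output is conditionally independent of $x_T$ given $Z_T$, so $\mathcal I(x_T;\hat x)\le m_T/16$. Let $\pi$ be the success probability. Apply F.4 to the joint law and the product of the marginals, with $f$ equal to $m_T/4$ times the indicator of success. By F.3,

$$\frac{m_T}4\pi\le\frac{m_T}{16}+\log\left(1+2e^{m_T/4-3m_T/8}\right)\le\frac{m_T}{16}+\log3.$$

Thus $\pi\le1/2$. ∎

### B.2 Construction of the Input

Let $c_1>0$ be a small absolute constant, fixed in B.3. The constant $C_0$ is chosen afterwards. Put

$$k=\lfloor T/2\rfloor,\qquad r=\left\lfloor\frac\varrho{3(k+1)}\right\rfloor,\qquad s=r\lfloor c_1\Lambda_T\rfloor,\qquad\eta=\sqrt{r/s}.$$

By increasing $C_0$, we can make $T^2/r$ and $\eta T^3$ smaller than any given absolute constant.

Draw $x_0,G_1,\dots,G_{2k+1}$ as in B.1. Define

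$$A_i=G_{2i+1}/\sqrt s\quad(0\le i\le k),\qquad B_i=G_{2i}^\top/\sqrt s\quad(1\le i\le k).$$

Let $B_0$ be an orthogonal $r\times r$ matrix, chosen as a function of $x_0$, with $B_0^\top e_1=x_0$. Let $V$ be the matrix that maps $a=(a_0,\dots,a_{2k+1})$, with $a_j\in\mathbb R^r$, to $z=(z_{-1},z_0,\dots,z_{2k+1})$, where

$$z_{-1}=B_0a_0,\qquad z_{2i}=a_{2i}-a_{2i+1},\qquad z_{2i+1}=A_ia_{2i+1}-B_{i+1}a_{2i+2}.$$

The last term is absent for $i=k$. The $j$-th block of $r$ columns of $V$ depends only on $G_j$. The number of rows is

$$n'=r+(k+1)(r+s)\le c_1\varrho\Lambda_T\le n/2.$$

Let $\bar g\in\mathbb R^{n'}$ equal $e_1$ in block $-1$ and zero elsewhere. Let $\Phi\in\mathbb R^{n\times n'}$ be an independent, uniformly random matrix with orthonormal columns. The input is

$$\lambda=1,\qquad g=\Phi\bar g,\qquad U=\frac{\sqrt\kappa}2\Phi V,$$

padded with zero columns. With $\mu=4/\kappa\in(0,4]$, formula (1) becomes

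$$d^*=\Phi(-\bar g+z),\qquad z=Va,\qquad(\mu I+V^\top V)a=(x_0,0,\dots,0).\tag{7}$$

**Lemma 10.** *There are a number $\sigma\ge35^{-(k+1)}\eta^k$ and an event $\mathcal E$ of probability at least $0.95$, depending only on $G_0,\dots,G_{2k+1}$, on which*

$$\|V\|\le2,\qquad\sigma_{\min}([\bar g,V])\ge\tfrac14,\qquad\|z_T-\sigma x_T\|\le\sigma/4,$$

*where $z$ is given by (7).*

*Proof.* By F.1 with $t=\sqrt r$, the Gram matrices of $A_k$ and of all $[A_{i-1},B_i]$ are within $9\eta$ of the identity, with probability at least $0.99$. We work on this event.

Group the coefficients in pairs $(a_{2i},a_{2i+1})$. Then $V^\top V$ is within $9\eta$ of the block diagonal matrix with blocks $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)\otimes I_r$. Hence $\|V\|\le2$.

Deleting the rows of $z_{-1}$ changes the first of these blocks to $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)\otimes I_r$, whose least eigenvalue exceeds $0.38$. Any vector $y=t\bar g+Va'$ therefore satisfies $\|a'\|\le2\|y\|$. Its block $-1$ then gives $|t|\le\|y\|+\|a'\|\le3\|y\|$. This proves the second bound.

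We next solve (7). Put $L_i=B_i^\top A_{i-1}$. The matrix $\mu I+V^\top V$ is block tridiagonal. Its diagonal blocks $D_i$ are within $9\eta$ of

$$D=\begin{pmatrix}2+\mu&-1\\-1&2+\mu\end{pmatrix}\otimes I_r,$$

and its subdiagonal blocks are $-N_i$, where $N_i(u,v)=(L_iv,0)$ and $\|N_i\|\le9\eta$. Define the Schur complements

$$S_k=D_k,\qquad S_i=D_i-N_{i+1}^\top S_{i+1}^{-1}N_{i+1}.$$

Since $D\succeq I$, downward induction gives $\|S_i-D\|\le9\eta+2(9\eta)^2\le18\eta$. Hence $\|S_i^{-1}-D^{-1}\|\le C\eta$. Block elimination yields

$$(a_{2i},a_{2i+1})=S_i^{-1}(v_i,0),\qquad v_0=x_0,\qquad v_i=L_ia_{2i-1}.$$

Now $D^{-1}(v,0)=\tau((2+\mu)v,v)$, where $\tau=1/((1+\mu)(3+\mu))\ge1/35$. Thus there are matrices $E_i,E_i'$ of norm at most $C\eta$ such that

$$a_{2i+1}=\tau(I+E_i)v_i,\qquad z_{2i}=\tau(1+\mu)(I+E_i')v_i.$$

Write $\hat G_j=G_j/\sqrt{m_j}$. Then $L_i=\eta\hat G_{2i}\hat G_{2i-1}$ and $z_{2k+1}=\hat G_{2k+1}a_{2k+1}$. Set $\sigma=\tau^{k+1}\eta^k$ for odd $T$, and $\sigma=(1+\mu)\tau^{k+1}\eta^k$ for even $T$. It follows that $z_T/\sigma$ is the product $\hat G_T\cdots\hat G_1x_0$ with $k+1$ factors of the form $I+E$, $\|E\|\le C\eta$, inserted. They act after $x_0$ and after each $\hat G_{2i}$.

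Expand these factors. A term containing $l$ error matrices cuts the Gaussian product into $l+1$ independent segments, some possibly empty. Each segment has $r$ columns. By F.2, every partial product within a segment has expected squared Frobenius norm $r$. Since $m_j\ge r$, F.2 also shows that each additional factor increases the expected spectral norm by at most one. Each segment therefore has expected norm at most $T+1$.

Bound every error matrix by $C\eta$ before taking expectations. We obtain $\|z_T/\sigma-\hat G_T\cdots\hat G_1x_0\|\le\Delta$ on our event, for a nonnegative random variable $\Delta$ with

$$\mathbb E\Delta\le\sum_{l=1}^{k+1}\binom{k+1}l(C\eta)^l(T+1)^{l+1}\le C\eta T^3.$$

Finally, $\hat G_T\cdots\hat G_1x_0=\xi x_T$, where $\xi>0$ and $\xi^2$ is a product of independent variables $\chi^2_{m_j}/m_j$. This product has mean one and variance at most $(1+2/r)^T-1$. By the Markov and Chebyshev inequalities, each of $\Delta\le1/8$ and $|\xi-1|\le1/8$ holds with probability at least $0.99$. Let $\mathcal E$ be the intersection of the three events. ∎

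The next lemma bounds the part of the solver's error that falls on block $T$.

**Lemma 11.** *Let $e\in\mathbb R^n$ be a function of $U$, $g$, the $G_j$ and independent randomness. Suppose that $g^\top e=0$, $\|e\|_H\le\epsilon$, and $e=0$ outside $\mathcal E$. Then*

$$\mathbb E\|(\Phi^\top e)_T\|^2\le C\epsilon^2\left(\frac1\kappa+\frac{m_T}n\right).$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $[\bar g,V]$. On $\mathcal E$,

$$\|\Pi\Phi^\top e\|\le4\|[\bar g,V]^\top\Phi^\top e\|=\frac8{\sqrt\kappa}\|U^\top e\|\le\frac{8\epsilon}{\sqrt\kappa}.$$

Now condition on the $G_j$, the independent randomness and $\Phi\Pi$. This fixes $U$, $g$ and $e$. For a fixed unit vector $y\in\mathbb R^{n'}$, the vector $\Phi(I-\Pi)y$ is uniform on a sphere of radius at most one in the orthogonal complement of the range of $\Phi\Pi$. That complement has dimension at least $n/2$. Therefore

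$$\mathbb E\big(y^\top(I-\Pi)\Phi^\top e\big)^2\le2\epsilon^2/n.$$

Sum over the $m_T$ coordinate vectors of block $T$ and combine the two estimates. ∎

### B.3 The Reduction

Consider an $\epsilon$-accurate algorithm of cost $W$, extended arbitrarily to inadmissible inputs. We use it to play the chain game. The matrix $\Phi$ is shared randomness for the parties, as is $G_{T+1}$ when $T$ is even. The holder of $G_j$ can then form the $j$-th column block of $U$. The simulated algorithm sees only its input and its own randomness.

**Simulation.** In the distributed model, one party simulates workers $1,\dots,\lfloor M/2\rfloor$ and a second party simulates the rest. Each controls at least $\varrho/3\ge(k+1)r$ columns. Give the blocks with $j\equiv T\pmod2$ to the second party and the others to the first. In each round, each party writes the sum of its workers' arrays. These two messages do not depend on each other, so they can be written in the order the game requires. In total $2W$ bits are written, and the party containing worker 1 is not $P_T$.

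In the streaming model, place the zero columns first and then the blocks in the order $2k+1,\dots,0$. Use one party for each block. Each party advances the algorithm through its block and writes the memory state. The order of writing is as required, at most $T(T+2)W$ bits are written, and $P_0\ne P_T$ obtains the output.

In both cases, the party that obtains $d$ outputs a unit vector $\hat x$ parallel to $(\Phi^\top d)_T$.

**Success probability.** The input is admissible on $\mathcal E$. If $\mathcal E$ holds and $d$ is accurate, define $e$ by (2). Otherwise set $e=0$. Since $\|d^*\|_H\le\|g\|=1$, Lemma 11 applies.

Put $\bar k=\max\{k,1\}$. We have $1/\Lambda_T\le c_1\eta^2$, and we claim that

$$\frac{\epsilon^2}\kappa\le c_1^{\bar k}\eta^{2k},\qquad\frac{\epsilon^2m_T}n\le c_1^{\bar k}\eta^{2k}.\tag{8}$$

For $k\ge1$, the first inequality follows from $\epsilon^2/\kappa\le\Lambda_T^{-k}$. For $k=0$, it follows from $\kappa\ge C_0\epsilon^2$ and $C_0\ge1/c_1$. For the second inequality, there are two cases.

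- If $T=2k$, then $m_T\le\varrho$ and $\epsilon^2\varrho/n\le\Lambda_T^{-k}$.
- If $T=2k+1$, then $m_T\le c_1\varrho\Lambda_T$ and $\epsilon^2\varrho/n\le\Lambda_T^{-k-1}$.

On the other hand, $\sigma^2\ge35^{-4\bar k}\eta^{2k}$. By (8), Lemma 11 and the Markov inequality, a sufficiently small absolute $c_1$ ensures that $\|(\Phi^\top e)_T\|\le\sigma/4$ with probability at least $0.95$.

With probability at least $1-\frac13-0.05-0.05>\frac12$, this bound holds, $\mathcal E$ holds and $d$ is accurate. By (7) and Lemma 10, the vector

$$\alpha(\Phi^\top d)_T=z_T+(\Phi^\top e)_T$$

is then within $\sigma/2$ of $\sigma x_T$. Hence $|\hat x^\top x_T|\ge\sqrt3/2$.

By Lemma 9, more than $c\,rs/T^4$ bits must have been written. Since $r\ge\varrho/(6T)$ and $s\ge c_1r\Lambda_T/2$, this is at least $c\varrho^2\Lambda_T/T^6$. Both simulations write at most $3T^2W$ bits, so $W\ge cT^{-8}\varrho^2\Lambda_T$.

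**The bound $cn$.** Suppose that $\epsilon\le1$. Take $\lambda=1$ and $g=e_1$. Let $U$ have the single nonzero column $\sqrt{\kappa/2}\,(e_1+x)$, where $x$ is a uniform unit vector orthogonal to $e_1$. In the distributed model, give this column to worker 2. Then

$$x^\top d^*=\frac\kappa{2(1+\kappa)}\ge\frac14.$$

In (2), we have $|x^\top e|\le\epsilon\sqrt{2/\kappa}\le1/8$ and $\|\alpha d\|\le2$. Every accurate direction therefore satisfies $|x^\top d|\ge\|d\|/16$.

Once its randomness is fixed, the algorithm has at most $2^W$ possible outputs. By F.3, each is accurate with probability at most $2e^{-(n-1)/512}$ over $x$. Since $n\ge C_0$, it follows that $W\ge cn$. This completes the proof of Theorem 3. ∎

## C Proof of Theorem 6

The first round in Appendix A transmits $\Omega U$ or $U$. Neither depends on $g$, so the upper bound is unchanged.

For the lower bound, modify B.2 by taking $B_0=I$ and placing $x_0$ in block $-1$ of $\bar g$. We still have $V^\top\bar g=(x_0,0,\dots,0)$, so (7) and Lemmas 10 and 11 hold with the same proofs. Now $U$ is independent of $x_0$.

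The simulation gives a variant of the chain game. Its first round is replaced by a conversation independent of $x_0$, after which $x_0$ is announced to everyone for free. In the proof of Lemma 9, let $Z_0$ be this whole conversation, and define $Z_j$ as before for $j\ge1$.

Then $\delta_0=0$, and $x_0$ is independent of $(G_1,Z_0)$. The variable $Z_1$ adds only $x_0$ and messages from parties other than $P_1$. For $j\ge1$, the proof already conditions on $x_0$. Hence Lemma 9 holds for this variant, and B.3 gives the same bound. The argument for $cn$ does not depend on the number of rounds. ∎
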